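# Successor Features Encode Bisimulations: A Null-Space Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that compresses its state space needs to know which states it can safely merge. Lehnert and Littman (2019) answered this question with successor features: a one-hot representation that predicts one-step rewards and its own successor features merges only bisimilar states. Their proof first constructs an abstract transition model by averaging over the states of each partition. This paper shows that the construction can be removed. First, it proves the theorem from a one-line null-space computation in which the transition function drops out. Then, it shows that the same computation applies to real-valued features. Lastly, two small examples mark the limits of the theorem. Apart from linearity of expectation, the proof uses only the fact that a square matrix with trivial null space is invertible.

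**Keywords:** Reinforcement Learning, Successor Features, State Abstraction, Bisimulation

## 1. Introduction

In reinforcement learning (RL), a state representation is suitable for planning if it preserves the rewards and transitions of the control problem. Bisimulation (Givan et al., 2003) makes this requirement precise in terms of single steps. Successor features (SFs) (Dayan, 1993; Barreto et al., 2017) appear to carry less information, because they add up what happens over all future steps under one policy. The main theorem of Lehnert and Littman (2019, Theorem 2) states that they nevertheless suffice to certify a bisimulation.

The difficulty in that theorem is a cancellation. The SF fixed-point equation determines the distribution over next partitions only after multiplication by a matrix $F^\pi$, and this matrix is not assumed to be invertible. Lehnert and Littman obtain an inverse by building a Markov chain on the partitions and identifying $F^\pi$ with the successor representation of that chain.

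In this paper, we obtain invertibility without building anything. If $F^\pi$ sends a vector to zero, then multiplying the fixed-point equation by that vector erases every term about the future. What remains says that the vector is zero. The complete proof, given in Appendix A, has two displayed equations and treats discrete and continuous state spaces together.

## 2. State Partitions and Successor Features

Consider a Markov decision process (MDP) $M=\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with an arbitrary measurable state space. We write $r(s,a)$ for the expected one-step reward, $s'$ for the next state, and $\Pr\{s\xrightarrow{a}B\}$ for the probability that action $a$ moves state $s$ into the set $B$. A policy $\pi$ selects $a$ at $s$ with probability $\pi(s,a)$. For continuous action spaces, sums weighted by $\pi(s,a)$ are read as integrals.

The discount factor lies in $(0,1)$. Positivity is implicit in the original theorem: its proof divides by $\gamma$, and Section 3.4 shows that the statement is false for $\gamma=0$.

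A *one-hot representation* is a measurable map $\phi:\mathcal S\to\{e_1,\dots,e_n\}$ into the standard basis of $\mathbb R^n$. It divides the state space into the partitions $B_j=\{s:\phi_s=e_j\}$, some of which may be empty. The SF of a policy $\pi$ is

$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t=0}^\infty\gamma^t\phi_{s_t}\,\Big|\,s_0=s,\ a_0=a\Big].$$

Lehnert and Littman model the row vector $\psi^\pi(s,a)^\top$ as $\phi_s^\top F^a$, with one $n\times n$ matrix $F^a$ per action. As in their Eq. (38), the $n\times n$ matrix $F^\pi$ represents the average of these predictions under the policy:

$$\forall s,\qquad \phi_s^\top F^\pi=\sum_a\pi(s,a)\,\phi_s^\top F^a. \tag{1}$$

Their policy is defined on partitions, so such a matrix exists: its row $i$ is the $\pi$-average of the $i$th rows of the matrices $F^a$. We assume nothing about $\pi$ beyond Eq. (1).

## 3. The Fixed-Point Equation Determines the Transition Model

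Section 3.1 defines bisimilarity and Section 3.2 states the main theorem. Section 3.3 turns to real-valued features, and Section 3.4 gives the two examples.

### 3.1 Bisimilar States

Two states can be merged if no action tells them apart, either by its reward or by the class of states it leads to.

**Definition 1 (Bisimulation).** An equivalence relation $\sim$ on $\mathcal S$ with measurable classes is a *bisimulation* if $s\sim\tilde s$ implies, for every action $a$ and every class $B$,

$$r(s,a)=r(\tilde s,a)\quad\text{and}\quad\Pr\{s\xrightarrow{a}B\}=\Pr\{\tilde s\xrightarrow{a}B\}. \tag{2}$$

Two states are *bisimilar* if some bisimulation relates them. A representation $\phi$ is a *model feature* if any two states with equal feature vectors are bisimilar.

Lehnert and Littman write this definition with "if and only if" in place of "implies". For relations with finitely many classes, the two conventions lead to the same conclusion. If two inequivalent states satisfy Eq. (2), merge their classes. The result is again a bisimulation, because the probabilities of entering the two classes add. After finitely many merges, the converse implication holds as well.

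### 3.2 From Successor Features to Bisimulations

To see why $F^\pi$ loses no information, think of a vector $v$ as assigning an artificial reward to each partition. Then $F^\pi v$ lists the resulting values. A value is the immediate reward plus the discounted expected next value. If all values are zero, then all rewards are zero. This observation is the whole argument for invertibility, and it yields the main theorem.

**Theorem 1 (Lehnert and Littman, 2019, Theorem 2).** *Let $\phi$ be a one-hot representation for an MDP $M$. Let $\pi$ be a policy, and let the matrices $F^a$ and $F^\pi$ be related by Eq. (1). Suppose there are vectors $r^a_\phi$ such that, for all states $s$ and actions $a$,*

$$r(s,a)=\phi_s^\top r^a_\phi, \tag{3}$$

$$\phi_s^\top F^a=\phi_s^\top+\gamma\,\mathbb E\big[\phi_{s'}^\top F^\pi\,\big|\,s,a\big]. \tag{4}$$

*Then equality of feature vectors is a bisimulation. In particular, $\phi$ is a model feature, and $\phi_s=\phi_{\tilde s}$ implies that $s$ and $\tilde s$ are bisimilar.*

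The proof is written out in Appendix A. The original statement also asks that $\pi$ be exploratory, which is not needed.

### 3.3 Real-Valued Features

One-hot encoding lets us read expected features as probabilities. The invertibility argument needs only that the features span their space.

**Proposition 1 (Exact Linear Transition Model).** *Let $\phi:\mathcal S\to\mathbb R^n$ be bounded and measurable, with values that span $\mathbb R^n$. If Eqs. (1) and (4) hold, then $F^\pi$ is invertible, and the matrices $P^a_\phi=\gamma^{-1}(F^a-I)(F^\pi)^{-1}$ satisfy*

$$\forall s,a,\qquad \mathbb E\big[\phi_{s'}^\top\,\big|\,s,a\big]=\phi_s^\top P^a_\phi.$$

For example, Eq. (1) holds for every representation if $\pi$ is uniform over finitely many actions and $F^\pi$ is the mean of the matrices $F^a$.

### 3.4 Two Boundary Examples

**Zero discount.** Take the single-action chain $s_1\to s_2\to s_3\to s_3$, with reward one at $s_3$ and zero elsewhere. Lehnert and Littman (2020) use this chain to illustrate reward prediction. Map $s_1,s_2$ to $e_1$ and $s_3$ to $e_2$. If $\gamma=0$, then Eqs. (1), (3), and (4) hold with $F^a=F^\pi=I$ and $r^a_\phi=e_2$. However, the rewards force $\{s_3\}$ to be a class of every bisimulation, and $s_2$ enters this class in one step while $s_1$ does not. Hence $s_1$ and $s_2$ are not bisimilar.

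**No matrix $F^\pi$.** One might hope to discard $F^\pi$ and assume only Eq. (3) and $\psi^\pi(s,a)^\top=\phi_s^\top F^a$ for some policy on the original states. This fails even if every action has positive probability.

Take the partitions $B_1=\{s,\tilde s\}$, $B_2=\{b_0,b_1\}$, and $B_3=\{c_0,c_1\}$, with reward one on $B_2$ and zero elsewhere. There are two actions, $x$ and $y$. Both move $s$ to $b_1$ and $\tilde s$ to $c_1$. From the other four states, $x$ leads to $b_0$ and $y$ leads to $c_0$. Let $\gamma=3/4$, and let $\pi$ select $x$ with probability $5/6$ at $b_0$ and $c_1$, and with probability $1/6$ elsewhere.

Write $\psi(z)=\sum_a\pi(z,a)\psi^\pi(z,a)$ and $d=\psi(b_0)-\psi(c_0)$. The Bellman equation gives $d=e_2-e_3+d/2$, and therefore

$$\psi(b_1)-\psi(c_1)=e_2-e_3-d/2=0.$$

Thus $\psi^\pi(\cdot,a)$ is constant on $B_1$. It is also constant on $B_2$ and on $B_3$, whose states have identical transitions, so the matrices $F^a$ exist. Yet $s$ and $\tilde s$ are not bisimilar, because their successors have different rewards.

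## 4. Discussion

Theorem 1 is due to Lehnert and Littman. It appears for finite MDPs in Lehnert and Littman (2018, Proposition 1), in the form above in their 2019 paper, and again in the journal version (Lehnert and Littman, 2020, Theorem 2). Ni et al. (2024) revisit it in their study of self-predictive representations. The last step of our proof, which cancels $F^\pi$ and reads off probabilities, is Lehnert and Littman's. So is the formula for $P^a_\phi$. Our contribution is the direct justification of that cancellation.

The 2019 proof justifies it in a separate lemma, whose proof takes 21 numbered lines, their Eqs. (67)–(87). It proceeds in four steps:

1. Choose a weighting distribution inside each partition.
2. Average the transition function to obtain stochastic matrices $P^a_{\phi,\omega}$.
3. Derive $F^a=I+\gamma P^a_{\phi,\omega}F^\pi$, once with sums and once with integrals.
4. Average over actions and identify $F^\pi$ with $(I-\gamma P^\pi_{\phi,\omega})^{-1}$.

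Here the single line in Eq. (5) replaces that lemma, and only the average over actions remains. Choosing point masses as weights would shorten the original argument, but it would still construct an auxiliary chain and verify its Bellman equation. Our argument introduces no auxiliary chain. To our knowledge, all earlier proofs use one, although we have compared line by line only with the 2019 text.

When all partitions are nonempty, the content of the original lemma follows afterwards. By Eq. (6), row $i$ of $P^a_\phi$ is the next-partition distribution of every state in $B_i$. Hence $P^a_\phi$ is stochastic, and every choice of weights produces this same matrix. Similarly, Proposition 1 shows that exact SFs of spanning features supply the factorization $F^a=I+\gamma P^a_\phi F^\pi$ postulated in Assumption 1 of the 2019 paper. It does not supply the norm bound in that assumption.

The ingredients of our argument are standard. A null-space check is a textbook way to invert $I-\gamma P^\pi$ for a given transition matrix $P^\pi$ (Agarwal et al., 2019). There it is combined with a maximum-norm estimate, whereas applying it to $F^\pi$ requires no estimate. Lehnert and Littman (2020) also note that the Bellman equation exhibits the inverse of the successor representation once a square transition matrix is available. For finitely many states and one action, Theorem 1 reflects the fact that a matrix and its resolvent have the same invariant subspaces, which Le Lan et al. (2023) study in the context of representation learning. None of these results is used in the proof.

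## 5. Conclusion

Successor features encode bisimulations because only a zero reward function can have a zero value function. This fact makes $F^\pi$ invertible, and the fixed-point equation can then be solved for the one-step transition probabilities. The abstract transition model is obtained as a consequence of the proof and does not have to be constructed first.

## Appendix A. Proofs

The proof of the main theorem shows that $F^\pi$ has trivial null space and then solves Eq. (4) for the expected next feature.

**Proof of Theorem 1.** If $B_i$ is empty, then row $i$ of $F^\pi$ enters no hypothesis, because $F^\pi$ is always multiplied from the left by the feature vector of a state. Replace each such row by $e_i^\top$.

Suppose $F^\pi v=0$. By Eqs. (1) and (4), every state $s$ satisfies

$$0=\phi_s^\top F^\pi v=\sum_a\pi(s,a)\Big(\phi_s^\top v+\gamma\,\mathbb E\big[\phi_{s'}^\top \underbrace{F^\pi v}_{=\,0}\,\big|\,s,a\big]\Big)=\phi_s^\top v. \tag{5}$$

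So $v_i=0$ if $B_i$ is nonempty, and $v_i=(F^\pi v)_i=0$ otherwise. The square matrix $F^\pi$ is therefore invertible, and Eq. (4) rearranges to

$$\mathbb E\big[\phi_{s'}^\top\,\big|\,s,a\big]=\frac1\gamma\,\phi_s^\top(F^a-I)(F^\pi)^{-1}. \tag{6}$$

Entry $j$ of the left side is $\Pr\{s\xrightarrow{a}B_j\}$. The right side depends on $s$ only through $\phi_s$, and by Eq. (3) so does $r(s,a)$. Hence any two states with equal feature vectors satisfy Eq. (2). $\square$

The same two equations cover real-valued features.

**Proof of Proposition 1.** If $F^\pi v=0$, then Eq. (5), which uses only Eqs. (1) and (4), shows that $v$ is orthogonal to every $\phi_s$. These vectors span $\mathbb R^n$, so $v=0$. Thus $F^\pi$ is invertible and Eq. (4) rearranges to Eq. (6). $\square$
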